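# The Ordered Pattern Discovery Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent sets can be sorted so that every prefix summarizes their frequencies well, but the known method first needs all closed frequent sets. Mielikäinen and Mannila asked whether the patterns could instead be discovered in approximately this order. We show that they can, by a randomized algorithm that is given the data and the maximal frequent sets. For every fixed frequency threshold, convex loss and $\epsilon>0$, it outputs the first $k$ patterns in time polynomial in $k$ and the input size, and every prefix achieves a fraction $1-1/e-\epsilon$ of the best possible decrease of loss. For arbitrary thresholds and a fixed integer power of the error as the loss, the same holds in expectation if the estimates may use $O(1/\epsilon^2)$ row numbers stored with each pattern. When the minimum number of occurrences is constant, this needs only the data. For frequencies alone and absolute error, we give a trade-off between time and quality whose exponent is optimal at the lowest threshold under the Strongish Planted Clique Hypothesis. The main tool is a sharp Kraft-type inequality for itemsets.

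## 1 Introduction

Frequent set mining usually produces far more patterns than anyone will read. Mielikäinen and Mannila [1] proposed to sort them so that the reader may stop anywhere. The frequency of a set is estimated by the largest frequency of a listed superset, and a greedy algorithm repeatedly appends the pattern that reduces the loss most. Every prefix then achieves a fraction $1-1/e$ of the best decrease of loss for its length.

This method examines all closed frequent sets before it names the first pattern. For example, let the data consist of $m$ copies of an $m$-element set $R$ and the $m$ sets $R\setminus\{x\}$. At threshold $1/2$ there is one maximal frequent set, but there are $2^m$ closed ones. The paper [1] therefore ends by asking whether discovery and ordering can be merged, with a guarantee of the kind used in competitive analysis.

We answer this question for frequent sets. Let the data have $n$ rows and $m$ items, and let the threshold be $\sigma$. Our algorithms receive the data and the maximal frequent sets. The latter are computable in polynomial time when $\sigma n$ is constant. In general some such input is necessary, since without it even the first pattern is NP-hard to approximate (Theorem 6). The results are as follows.

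- For fixed $\sigma$, $\epsilon$ and convex loss, the guarantee of [1] is attained up to $\epsilon$, and the first $k$ patterns take time polynomial in $k$ and the input size (Theorem 3).
- For every $\sigma$, and absolute error, squared error or any fixed integer power, the same guarantee holds in expectation and in polynomial time. Here the estimation method uses $O(1/\epsilon^2)$ row numbers per pattern (Theorem 7).
- For every $\sigma$ and absolute error, the most informative pattern can be found exactly in polynomial time (Theorem 2). With the estimation method of [1], a ratio $\alpha\ge2$ for $k$ patterns costs a factor $(2/\sigma)^{O(1+\log k/\log\alpha)}$ in time (Theorem 4). For $\sigma=1/n$ and $\alpha=k^{o(1)}$ this exponent is optimal under the Strongish Planted Clique Hypothesis (Theorem 5).

The difficulty is that informative sets need not be maximal. A size argument confines the search to sets within about $\log(k/\sigma)$ items of a maximal set, but this leaves about $m^{\log(k/\sigma)}$ candidates for each. We prove an inequality (Theorem 1) that replaces this count by one independent of $m$.

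Section 2 reviews earlier work, and Section 3 states the problem and the general algorithm. Section 4 proves the inequality. Sections 5 and 6 apply it to two estimation methods, and Section 7 concludes.

## 2 Background and Related Work

A data set is a sequence $d=d_1\dots d_n$ of subsets, called rows, of a set $R$ of $m$ items. The frequency of $X\subseteq R$ is $fr(X)=|\{j:X\subseteq d_j\}|/n$. For a rational threshold $\sigma\in[1/n,1]$, let $\mathcal P=\{X:fr(X)\ge\sigma\}$. Let $\mathcal B$ be the collection of maximal members of $\mathcal P$, and put $b=|\mathcal B|$. Every member of $\mathcal B$ is an intersection of $\lceil\sigma n\rceil$ rows, so $\mathcal B$ is easy to compute when $\sigma n$ is constant. The case $\sigma=1/n$ amounts to mining without a threshold.

The guarantee for pattern ordering [1,2] is an instance of the greedy bound for submodular functions [3]. Better orderings exist if computation is unrestricted [4], but our concern is the running time.

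The closest earlier result is due to Afrati, Gionis and Mannila [5]. They also start from $\mathcal B$, and they combine greedy selection with sampling to cover as many frequent sets as possible by $k$ sets. We use the same combination. Their objective ignores frequencies, so an optimal choice of frequent sets can be made inside $\mathcal B$ and no patterns have to be discovered. Xin et al. [6] take frequencies into account. They give one method that has a guarantee and works from the mined collection, and a direct method that gives up the guarantee. Mampaey et al. [7] mine informative itemsets iteratively for a maximum entropy model. We know of no earlier algorithm that attains the guarantee of [1] in time polynomial in $n$, $m$, $b$ and $k$.

Our candidates are related to the $\delta$-tolerance closed sets of Cheng, Ke and Ng [8], and Theorem 1 is related to counting by fractional edge covers [9]. In particular, Marx [10] shows that a given hypergraph with $s$ vertices and fractional edge cover number $p$ occurs in at most $s^{O(s)}n^p$ places in a hypergraph with $n$ edges. Theorem 1, applied to the complements of the edges, gives $e^sn^p$ for all such hypergraphs together when $p\ge2$ is an integer. Since our $s$ is logarithmic, this difference is what makes the algorithms polynomial.

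The reweighting in the proof of Theorem 1 resembles boosting [11]. Listing solutions one coordinate at a time, as in Lemma 2, is a known scheme [12,13].

## 3 Ordered Discovery and Frequency Estimation

Given a collection $\mathcal S\subseteq\mathcal P$ of listed patterns, the estimation method of [1] is
$$\psi(X,\mathcal S)=\max\big(\{fr(Y):X\subseteq Y\in\mathcal S\}\cup\{0\}\big).$$
The loss is $\sum_{X\in\mathcal P}f(|fr(X)-\psi(X,\mathcal S)|)$, where $f$ is convex and strictly increasing. We normalize $f(0)=0$ and assume that $f$ can be evaluated in polynomial time. Absolute error is the case $f(y)=y$. The decrease of loss is
$$\Delta(\mathcal S)=\sum_{X\in\mathcal P}g_X(\psi(X,\mathcal S)),\qquad g_X(y)=f(fr(X))-f(fr(X)-y).$$
Let $\Delta_k^*$ be the largest value of $\Delta$ on at most $k$ frequent sets. The *ordered pattern discovery problem* is the following.

**Input:** A data set $d$, a threshold $\sigma$, and the collection $\mathcal B$.

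**Output:** Frequent sets $Y_1,Y_2,\dots$, one at a time, such that every prefix $\mathcal P_k=\{Y_1,\dots,Y_k\}$ decreases the loss by a large fraction of $\Delta_k^*$.

An algorithm runs in *incremental polynomial time* if it outputs $\mathcal P_k$ within time polynomial in $n,m,b$ and $k$. It is not told $k$.

We also need the *union estimate* and its decrease of loss:
$$\psi_\cup(X,\mathcal S)=\frac1n\,|\{j:X\subseteq Y\subseteq d_j\text{ for some }Y\in\mathcal S\}|,\qquad \Gamma(\mathcal S)=\sum_{X\in\mathcal P}g_X(\psi_\cup(X,\mathcal S)).$$
Since $\psi\le\psi_\cup\le fr$, we have $\Gamma\ge\Delta$, with equality on single patterns. Define $\Gamma_k^*$ in the same way as $\Delta_k^*$.

Each $g_X$ is concave and increasing on $[0,fr(X)]$, with $g_X(0)=0$. Both estimates are monotone and submodular in $\mathcal S$, and hence so are $\Delta$ and $\Gamma$. For $F\in\{\Delta,\Gamma\}$, call $F(Y\mid\mathcal S)=F(\mathcal S\cup\{Y\})-F(\mathcal S)$ the *gain* of $Y$. Submodularity gives
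$$\max_{Y\in\mathcal T}F(Y\mid\mathcal S)\ge\frac{F(\mathcal T)-F(\mathcal S)}k\qquad\text{if }|\mathcal T|\le k,\tag{1}$$
where an empty maximum is $0$.

Put $M=\Delta_1^*$ and $L=f(1)/f(\sigma)$. Convexity gives $f(y)\le g_X(y)\le f(1)$, so
$$f(\sigma)2^{|Y|}\le\Delta(\{Y\})\le f(1)2^{|Y|}\qquad\text{for }Y\in\mathcal P.\tag{2}$$

Throughout, $0<\epsilon\le1/10$ and $\log$ has base 2. Our proofs give factors $1-1/e-O(\epsilon)$, and the stated bounds follow on dividing $\epsilon$ by an absolute constant. The algorithms differ only in $F$ and in the candidate collections $\mathcal C_i\subseteq\mathcal P$.

```
DISCOVER-PATTERNS(d, σ, B, F, ε)
1  P_0 ← ∅
2  for i ← 1, 2, ...
3      do compute the candidates C_i
4         estimate F(Y | P_{i-1}) within ε²M/i for each Y in C_i
5         Y_i ← the member of C_i \ P_{i-1} with the largest estimate
6         output Y_i and set P_i ← P_{i-1} ∪ {Y_i}
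```

If no candidate is left in line 5, we take any unlisted frequent set, found by trying up to $i$ subsets of each member of $\mathcal B$. If there is none, all of $\mathcal P$ has been listed and we stop.

Line 4 is done by sampling. The gain of $Y$ is the mean, over a uniformly random $X\subseteq Y$, of an easily computed number in $[0,f(1)2^{|Y|}]$. By (2), this interval lies in $[0,LM]$. By Hoeffding's inequality, $O((Li/\epsilon^2)^2\log(i|\mathcal C_i|/\epsilon))$ samples make the failure probability at most $\epsilon/(2i^2|\mathcal C_i|)$. The value of $M$ is not needed. With probability at least $1-\epsilon$, all estimates in all rounds are accurate.

**Lemma 1.** *Suppose that all estimates are accurate and that*
$$\max_{Y\in\mathcal C_i}F(Y\mid\mathcal P_{i-1})\ge\frac{A-F(\mathcal P_{i-1})}k$$
*for all $i$ with $\epsilon k<i\le k$. Then $F(\mathcal P_k)\ge(1-1/e-\epsilon)(A-2\epsilon M)$.*

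*Proof.* Let $A'=A-2\epsilon M$, which we may assume positive. In each of these rounds, the gain of $Y_i$ is within $2\epsilon^2M/i\le2\epsilon M/k$ of the maximum. Hence
$$A'-F(\mathcal P_i)\le(1-1/k)(A'-F(\mathcal P_{i-1})).$$
There are at least $(1-\epsilon)k$ such rounds, so $A'-F(\mathcal P_k)\le e^{-1+\epsilon}A'\le(1/e+\epsilon)A'$. □

## 4 Counting and Finding the Candidates

Let $p\ge2$ be an integer and let $Y\subseteq B\subseteq R$. We call $Y$ *$p$-closed in $B$* if
$$fr(Y\cup\{x\})\le(1-1/p)\,fr(Y)\qquad\text{for all }x\in B\setminus Y.$$
This property may be lost when an item is deleted from both sets, so we relax it. A *$p$-witness for $Y$ in $B$* is a vector $u\in[0,1]^n$ such that $u_j=0$ unless $Y\subseteq d_j$, and
$$\sum_{j:\,x\notin d_j}u_j\ \ge\ \frac1p\sum_ju_j\qquad\text{for all }x\in B\setminus Y.$$
Let $fr_p(Y,B)$ be the largest value of $\frac1n\sum_ju_j$ over all $p$-witnesses. It is the optimum of a linear program. If $Y$ is $p$-closed in $B$, then the indicator vector of the rows containing $Y$ is a witness, and $fr_p(Y,B)=fr(Y)$.

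**Theorem 1.** *For every data set, every $B\subseteq R$ and every integer $p\ge2$,*
$$\sum_{Y\subseteq B}fr_p(Y,B)^p\,e^{-|B\setminus Y|}\le1.$$

*Proof.* Consider the binary tree that decides, for each item of $B$ in turn, whether it is *in* or *out*. Its leaves are the subsets of $B$. We give every node a vector $w$ of nonnegative row weights, starting from $w_j=1/n$ at the root. The *potential* of a node is $\Phi=(\sum_jw_j)^pe^{-z}$, where $z$ is the number of items left out so far. The root has potential $1$.

Consider a node with total weight $Z$ and next item $x$. If $Z=0$, both children get the zero vector. Otherwise let $aZ$ be the weight of the rows containing $x$. The in-child keeps the weights of these rows and sets the others to zero, so its potential is $a^p\Phi$. For the out-child there are three cases.

1. If $a\le1-1/p$, it keeps all weights. Its potential is $\Phi/e$, and $a^p+1/e\le2/e<1$.
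2. If $a=1$, it gets the zero vector.
3. If $1-1/p<a<1$, define $\beta>1$ by $\beta^p=a/((p-1)(1-a))$. Multiply the weights of the rows containing $x$ by $\beta^{-1}$, and the other weights by $\beta^{p-1}$. The new total is
$$Z\,\frac{a+(1-a)\beta^p}{\beta}=Z\,\frac{ap}{(p-1)\beta}.$$
The new potential is therefore
$$\frac1e\Big(\frac p{p-1}\Big)^{p-1}p\,a^{p-1}(1-a)\,\Phi\ \le\ p\,a^{p-1}(1-a)\,\Phi,$$
and $a^p+pa^{p-1}(1-a)\le1$ by the binomial theorem.

In all cases the potentials of the children sum to at most $\Phi$. Thus the potentials of the leaves sum to at most $1$.

Now fix a leaf $Y$ and a witness $u$ for it with $U=\sum_ju_j>0$. Put $\mu_j=u_j/U$. We claim that
$$\prod_{j:\,u_j>0}w_j^{\mu_j}\ge\frac1n$$
at every node on the path to $Y$. Equality holds at the root. An in-step leaves the product unchanged, because all rows with $u_j>0$ contain $Y$.

At an out-step for $x$, the rows missing $x$ have total $\mu$-mass $\nu\ge1/p$. By induction all rows with $u_j>0$ have positive weight, so $Z>0$ and $a<1$. The product is either unchanged or multiplied by $\beta^{(p-1)\nu-(1-\nu)}=\beta^{p\nu-1}\ge1$. This proves the claim.

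At the leaf, the inequality of arithmetic and geometric means gives
$$\sum_jw_j\ \ge\ \sum_ju_jw_j\ =\ U\sum_j\mu_jw_j\ \ge\ U/n.$$
So the potential of $Y$ is at least $fr_p(Y,B)^pe^{-|B\setminus Y|}$. □

The inequality is sharp in two respects. Let the rows be the $n=|B|$ sets $B\setminus\{x\}$. Every $Y$ with $|B\setminus Y|=p$ is $p$-closed and has frequency $p/n$, and $\binom np(p/n)^p\to p^p/p!$ as $n\to\infty$. Hence the exponent $p$ cannot be lowered. Since $(p^p/p!)^{1/p}\to e$, no smaller base than $e$ works for all $p$.

For rational $\theta\in(0,1]$, let
$$\mathcal K(B,p,\theta)=\{Y\subseteq B: fr_p(Y,B)^p\,4^{-|B\setminus Y|}\ge\theta\}.$$

**Lemma 2.** *The collection $\mathcal K(B,p,\theta)$ has at most $1/\theta$ members. It can be listed by solving at most $2|B|/\theta$ linear programs of polynomial size.*

*Proof.* The size bound follows from Theorem 1. Let $B_l=\{x_1,\dots,x_l\}$ consist of the first $l$ items of $B$. A witness for $Y$ in $B_l$ is also a witness for $Y\cap B_{l-1}$ in $B_{l-1}$, and $|B_{l-1}\setminus Y|\le|B_l\setminus Y|$. So every member of $\mathcal K(B_l,p,\theta)$ is $W$ or $W\cup\{x_l\}$ for some $W\in\mathcal K(B_{l-1},p,\theta)$. Start from $\mathcal K(\emptyset,p,\theta)=\{\emptyset\}$ and test these sets for $l=1,\dots,|B|$. Each level needs at most $2/\theta$ tests. □

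## 5 Case Study: Estimating from Superset Frequencies

In this section $F=\Delta$. For $K\ge1$ we use the candidates
$$\mathcal C(p,K)=\bigcup_{B\in\mathcal B}\mathcal K(B,p,\sigma^p/K^2).$$
They are frequent, and there are at most $bK^2\sigma^{-p}$ of them.

**Lemma 3.** *If $Y$ is $p$-closed in $B\in\mathcal B$ and $fr(Y)2^{|Y|}\ge\sigma2^{|B|}/K$, then $Y\in\mathcal C(p,K)$.*

*Proof.* We have $fr_p(Y,B)^p4^{-|B\setminus Y|}=fr(Y)^{p-2}\big(fr(Y)2^{-|B\setminus Y|}\big)^2\ge\sigma^{p-2}(\sigma/K)^2$. □

This already settles the first pattern.

**Theorem 2.** *For absolute error and every threshold, a frequent set $Y$ with $\Delta(\{Y\})=\Delta_1^*$ can be found from $d$ and $\mathcal B$ in deterministic polynomial time. Every such set lies in $\mathcal C(p,K)$ for all $p\ge2$ and $K\ge1$.*

*Proof.* Here $\Delta(\{Y\})=fr(Y)2^{|Y|}$. Let $Y$ maximize this value, and let $Y\subseteq B\in\mathcal B$. Comparing $Y$ with $Y\cup\{x\}$ gives $fr(Y\cup\{x\})\le fr(Y)/2$ for $x\in B\setminus Y$. Comparing it with $B$ gives $fr(Y)2^{|Y|}\ge\sigma2^{|B|}$. Thus Lemma 3 applies. It suffices to search $\mathcal C(2,1)$, which has at most $bn^2$ members. □

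For longer prefixes we replace the patterns of an optimal summary by $p$-closed supersets. To *close* $Y$ in $B$, repeatedly add an item of $B$ that retains more than a fraction $1-1/p$ of the current frequency, until there is none. The result $Y'$ is $p$-closed in $B$. If $z$ items were added, then
$$fr(Y')\ge(1-1/p)^zfr(Y).\tag{3}$$
Call $Y\in\mathcal P$ *$k$-relevant* if $\Delta(\{Y\})\ge\epsilon M/k$.

**Lemma 4.** *Let $0<c\le1$. Suppose that every $k$-relevant $Y$ has a superset $Y'\in\mathcal C$ with $fr(Y')\ge c\,fr(Y)$. Then for every $\mathcal S\subseteq\mathcal P$,*
$$\max_{Y\in\mathcal C}\Delta(Y\mid\mathcal S)\ge\frac{c(1-\epsilon)\Delta_k^*-\Delta(\mathcal S)}k.$$

*Proof.* Let $\mathcal T$ consist of the $k$-relevant members of an optimal summary of size at most $k$. By submodularity, $\Delta(\mathcal T)\ge\Delta_k^*-\epsilon M\ge(1-\epsilon)\Delta_k^*$. Let $\mathcal T'=\{Y':Y\in\mathcal T\}$. Then $\psi(X,\mathcal T')\ge c\,\psi(X,\mathcal T)$ for all $X$. Concavity gives $g_X(cy)\ge c\,g_X(y)$, so $\Delta(\mathcal T')\ge c\,\Delta(\mathcal T)$. Now apply (1) to $\mathcal T'$. □

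**Theorem 3.** *Fix $\sigma$, $\epsilon$ and a convex strictly increasing $f$. Given $d$ and $\mathcal B$, frequent sets can be output in incremental polynomial time so that, with probability at least $1-\epsilon$,*
$$\Delta(\mathcal P_k)\ge(1-1/e-\epsilon)\,\Delta_k^*\qquad\text{for all }k.$$

*Proof.* Put $K_i=\lceil Li/\epsilon^2\rceil$, $p_i=\lceil\epsilon^{-1}\log K_i\rceil$ and $\mathcal C_i=\mathcal C(p_i,K_i)$. The quantity
$$bK_i^2\sigma^{-p_i}\le(b/\sigma)\,K_i^{\,2+\epsilon^{-1}\log(1/\sigma)}$$
is polynomial in $b$ and $i$. By Lemma 2, round $i$ takes polynomial time.

Let $i>\epsilon k$, let $Y$ be $k$-relevant, and let $Y\subseteq B\in\mathcal B$. By (2),
$$f(1)2^{|Y|}\ge\epsilon M/k\ge(\epsilon/k)f(\sigma)2^{|B|}.$$
Hence $2^{|B\setminus Y|}\le Lk/\epsilon\le K_i$. Close $Y$ in $B$ with $p=p_i$. At most $\log K_i$ items are added, so (3) gives $fr(Y')\ge(1-\epsilon)fr(Y)$. Also $fr(Y')2^{|Y'|}\ge\sigma2^{|B|}/K_i$, so $Y'\in\mathcal C_i$ by Lemma 3.

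By Lemma 4, Lemma 1 applies with $A=(1-\epsilon)^2\Delta_k^*$. It gives $\Delta(\mathcal P_k)\ge(1-1/e-\epsilon)(1-4\epsilon)\Delta_k^*$. □

When the threshold is part of the input, time can be traded for quality.

**Theorem 4.** *Let the loss be absolute error, and let $d$, $\sigma$ and $\mathcal B$ be given.*

*(a) For every $\alpha>1$, one can achieve $\Delta(\mathcal P_k)\ge(1-1/e-\epsilon)\Delta_k^*/\alpha$ for all $k$, with probability at least $1-\epsilon$. The prefix $\mathcal P_k$ is output within time*
$$\mathrm{poly}(n,m,b,k,1/\epsilon)\cdot(2/\sigma)^{O(1+\log(k/\epsilon)/\log\alpha)}.$$

*(b) For every fixed $\gamma>0$, one can achieve $\Delta(\mathcal P_k)=\Omega(k^{-\gamma})\,\Delta_k^*$ for all $k$, with probability at least $9/10$, in incremental polynomial time.*

*Proof.* Put $K_i=\lceil i/\epsilon^2\rceil$ and $\mathcal C_i=\mathcal C(p_i,K_i)$, where $p_i\ge4$ is chosen below. Let $i>\epsilon k$, and close a $k$-relevant $Y$ in some $B\in\mathcal B$ with $p=p_i$.

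Each added item multiplies the value $fr(Y)2^{|Y|}$ by at least $2(1-1/p_i)\ge3/2$. This value starts at $\epsilon M/k$ or more and never exceeds $M$. So the number of added items is $z\le\ln(k/\epsilon)/\ln(3/2)$, and (3) gives
$$fr(Y')/fr(Y)\ge e^{-4z/(3p_i)}\ge(k/\epsilon)^{-4/p_i}.$$
Moreover, $fr(Y')2^{|Y'|}\ge\epsilon M/k\ge\sigma2^{|B|}/K_i$, so $Y'\in\mathcal C_i$.

Suppose that $(k/\epsilon)^{4/p_i}\le\alpha$ whenever $\epsilon k<i\le k$. By Lemma 4, the hypothesis of Lemma 1 holds with $A=(1-\epsilon)\Delta_k^*/\alpha$. By Theorem 2 and (1), it also holds with $A=M$. For the larger of these two values, $A-2\epsilon M\ge(1-2\epsilon)A$. Hence
$$\Delta(\mathcal P_k)\ge(1-1/e-\epsilon)(1-3\epsilon)\Delta_k^*/\alpha.$$
For (a), take $p_i=\max\{4,\lceil4\log K_i/\log\alpha\rceil\}$. For (b), take $\epsilon=1/10$ and $p_i=\max\{4,\lceil4/\gamma\rceil\}$, and apply the bound with $\alpha=(10k)^\gamma$. The running times follow from Lemma 2 and $L=1/\sigma\le n$. □

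We next show that this trade-off is the right one for $\sigma=1/n$. The *Strongish Planted Clique Hypothesis* [14] states that, for some $\delta\in(0,1/2)$, no randomized algorithm with running time $N^{o(\log N)}$ accepts the random graph $G(N,1/2)$ with probability at most $1/3$ and accepts it with probability at least $2/3$ after a clique of size $\lceil N^\delta\rceil$ has been planted. As in [14], we amplify a gap by taking products.

**Theorem 5.** *Assume the Strongish Planted Clique Hypothesis. Let $\alpha(k)\ge2$ be computable in polynomial time, with $\alpha(k)=k^{o(1)}$. For absolute error and $\sigma=1/n$, no algorithm running in time*
$$(nmk)^{o(\log k/\log\alpha(k))}$$
*finds, with probability at least $3/4$, at most $k$ frequent sets $\mathcal S$ with $\Delta(\mathcal S)\ge\Delta_k^*/\alpha(k)$. This holds even if $k$ is given and $b=1$.*

*Proof.* Let $(V,E)$ be a graph on $N$ vertices, with $N$ large. Put $s=\lceil18\ln N\rceil$, $h=\binom s2$, $k=2^s$ and $\alpha=\alpha(k)$. Let $r$ be the least integer with $(4/3)^r\ge7\alpha$. Then $r=O(\log\alpha)=o(s)$, so $r\le(s-1)/3$.

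Write $ed(D)$ for the number of edges inside $D\subseteq V$. Call $D$ *dense* if $ed(D)>\frac34\binom{\max\{|D|,s\}}2$. By padding or averaging, a graph with a dense set has one of size exactly $s$. By Hoeffding's inequality, $G(N,1/2)$ has a dense set with probability at most $N^se^{-h/8}=o(1)$.

Let $R=V\times\{1,\dots,k\}$. The data set has the row $R$ and, for every $c\le k$ and every $(e_1,\dots,e_r)\in E^r$, the row $R\setminus((e_1\cup\dots\cup e_r)\times\{c\})$. Thus $\mathcal B=\{R\}$. With $D_c(Y)=\{v:(v,c)\notin Y\}$, we have
$$n\,fr(Y)=1+\sum_c ed(D_c(Y))^r.$$
Let $X$ be a uniformly random subset of $R$, and put $\bar\Delta(\mathcal S)=n2^{-m}\Delta(\mathcal S)=\mathbb E[n\,\psi(X,\mathcal S)]$. Note that $\Pr[X\subseteq Y]=2^{-|R\setminus Y|}$.

Suppose that $Q$ is a clique of size $s$. The $k$ sets $R\setminus(Q\times\{c\})$ contain $X$ independently, each with probability $1/k$. Together they achieve $\bar\Delta\ge(1-1/e)h^r$.

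Now let $|\mathcal S|\le k$, and suppose that no $D_c(Y)$ with $Y\in\mathcal S$ is dense. Put $T=(3/4)^{r-1}h^r\ge1$. For $Y\in\mathcal S$, let $z=\max\{0,|R\setminus Y|-s\}$. Each $ed(D_c(Y))$ is at most $\frac34\binom{s+z}2$, and their sum is at most $\binom{s+z}2\le he^{2z/(s-1)}$. Therefore
$$n\,fr(Y)\le1+Te^{2rz/(s-1)}\le1+T2^z.$$
A set with $z>0$ contains $X$ with probability $2^{-z}/k$. Bounding the maximum over these sets by their sum gives
$$\bar\Delta(\mathcal S)\le1+T+T\le3T=4(3/4)^rh^r\le\frac{4h^r}{7\alpha}<\frac{(1-1/e)h^r}\alpha.$$

So if the graph has an $s$-clique, every $\alpha$-approximate summary exhibits a dense set. Run the supposed algorithm, and accept if its output does so. This test accepts planted graphs with probability at least $3/4$ and random graphs with probability $o(1)$. Since $nmk=N^{O(\log\alpha)}$ and $\log k=O(\log N)$, it takes time $N^{o(\log N)}$, a contradiction. □

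Finally, $\mathcal B$ cannot simply be dropped from the input. Finding a large frequent set is known to be NP-hard [15], and copying items turns this into a large gap.

**Theorem 6.** *For absolute error and $\sigma=1/2$, it is NP-hard to find, from $d$ alone, a frequent set $Y$ with $\Delta(\{Y\})\ge2^{-\sqrt m}\Delta_1^*$.*

*Proof.* We decide whether a graph $(V,E)$ on $N$ vertices has an $s$-clique, where $2\le s<N$ and $h=\binom s2\le|E|$. Give each vertex $l=N+3$ items, so that $\sqrt m<l-1$. For each edge, take the row of all items except those of its endpoints. Add $|E|-h$ full rows and $h$ empty rows. A nonempty $Y$ is frequent exactly when the set $D$ of vertices with no item in $Y$ has $ed(D)\ge h$.

If there is an $s$-clique, then $\Delta_1^*\ge2^{l(N-s)-1}$. A set $Y$ as in the statement then has $|Y|>l(N-s-1)$. Hence $|D|\le s$ and $ed(D)\ge h$, so $D$ is an $s$-clique. □

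## 6 Case Study: Estimating from Short Row Lists

Theorem 5 depends on the estimation method. We now show that a little more information per pattern removes the obstacle for all thresholds. Fix an integer $q\ge1$ and let $f(y)=y^q$. We first run the algorithm with $F=\Gamma$, and then approximate $\psi_\cup$ from short lists.

**Lemma 5.** *For every integer $K\ge1$, a collection $\mathcal C'(K)\subseteq\mathcal P$ with the following property can be computed in time polynomial in $n,m,b$ and $K$. For every $\mathcal S\subseteq\mathcal P$, if $Y$ maximizes $\Gamma(Y\mid\mathcal S)$ over $\mathcal P$ and $\Gamma(Y\mid\mathcal S)\ge M/K$, then $Y\in\mathcal C'(K)$.*

*Proof.* Put $s=\lceil\log(4K/\sigma^q)\rceil$ and $n'=n^q2^s$. Fix $B\in\mathcal B$. For a tuple $J=(j_1,\dots,j_q)$ of row numbers, let $V_J=B\cap d_{j_1}\cap\dots\cap d_{j_q}$. Call $J$ *large* if $|B\setminus V_J|\le s$.

Form an auxiliary data set whose rows are the distinct sets $W$ with $V_J\subseteq W\subseteq B$ for some large $J$. It contains $B$ and has at most $n'$ rows. Compute $\mathcal K(B,3,(n')^{-3}4^{-s})$ in this data set, and let $\mathcal C'(K)$ be the union of the results over all $B$. Since $2^s\le8Kn^q$, Lemma 2 gives the time bound.

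A *pair* $(X,J)$ consists of a frequent set $X$ and a $q$-tuple $J$ of rows that all contain $X$. A pattern $Y$ *covers* the pair if $X\subseteq Y\subseteq d_j$ for some entry $j$ of $J$. Each $X$ occurs in $n^qfr(X)^q$ pairs, and $n^q(fr(X)-\psi_\cup(X,\mathcal S))^q$ of them are not covered by $\mathcal S$. Thus $n^q\Gamma(\mathcal S)$ is the number of pairs covered by $\mathcal S$.

Let $Y$ be as in the statement, and let $Y\subseteq B\in\mathcal B$. Let $\mathcal N$ be the set of pairs covered by $Y$ but not by $\mathcal S$. By (2),
$$|\mathcal N|\ge n^qM/K\ge n^q\sigma^q2^{|B|}/K\ge4n^q2^{|B|-s}.$$
Every pair in $\mathcal N$ has $X\subseteq Y\cap V_J$. Hence $|\mathcal N|\le n^q2^{|Y|}$, which gives $|B\setminus Y|\le s$. It also follows that at most $n^q2^{|B|-s}\le|\mathcal N|/4$ pairs of $\mathcal N$ have a tuple that is not large. Let $\mathcal N'$ consist of the remaining pairs.

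Take $x\in B\setminus Y$. If $(X,J)\in\mathcal N$ and $x\in V_J$, then the frequent set $Y\cup\{x\}$ covers both $(X,J)$ and $(X\cup\{x\},J)$. Neither is covered by $\mathcal S$, because a pattern that covers the second also covers the first. All pairs obtained in this way are distinct. Since $Y$ has the largest gain, at most half of the pairs in $\mathcal N$ have $x\in V_J$. So at most two thirds of the pairs in $\mathcal N'$ do.

Assign each $(X,J)\in\mathcal N'$ to the auxiliary row $V_J\cup Y$. Count the pairs assigned to each row, and divide the counts by the largest one. By the preceding paragraph, the result is a $3$-witness for $Y$ in $B$, and its sum is at least $1$. Thus $fr_3(Y,B)\ge1/n'$ in the auxiliary data set. Together with $|B\setminus Y|\le s$, this gives $Y\in\mathcal C'(K)$. □

To approximate $\psi_\cup$, we use the familiar method of least ranks [16] with the inverse sampling estimate [17]. Renumber the rows by a uniformly random permutation, independent of the choice of patterns. With each listed pattern, store the $t$ smallest numbers of the rows containing it, or all of them if there are fewer, where
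$$t=2+\lceil(q3^{q-1}/\epsilon)^2\rceil.$$
To estimate $fr(X)$, merge the lists of the listed supersets of $X$. If there are fewer than $t$ distinct numbers, return their count divided by $n$. Otherwise return $(t-1)/(\rho-1)$, where $\rho$ is the $t$-th smallest. This estimate $\hat\psi(X,\mathcal S)$ needs no access to the data. Let $\hat\Delta(\mathcal S)$ be its decrease of loss, counting errors in both directions.

**Lemma 6.** *For every fixed $\mathcal S\subseteq\mathcal P$, we have $\mathbb E\,\hat\Delta(\mathcal S)\ge(1-\epsilon)\Gamma(\mathcal S)$.*

*Proof.* Fix $X$, and write $\varphi=fr(X)$, $y=\psi_\cup(X,\mathcal S)$ and $\hat y=\hat\psi(X,\mathcal S)$. Mark the $ny$ rows counted by $\psi_\cup$. If $ny<t$, then $\hat y=y$.

Otherwise $\rho$ is the $t$-th smallest marked number. Given $\rho$, the smaller marked numbers form a uniformly random $(t-1)$-subset of $\{1,\dots,\rho-1\}$. For $1\le l\le2q$, therefore,
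$$\Pr[1,\dots,l\text{ are marked}\mid\rho]=\prod_{a=0}^{l-1}\frac{t-1-a}{\rho-1-a}\ \ge\ \hat y^{\,l}\prod_{a=0}^{l-1}\Big(1-\frac a{t-1}\Big).$$
The unconditional probability is at most $y^l$, and both bounds are equalities for $l=1$. Since $t>4q$, we obtain
$$\mathbb E\,\hat y=y,\qquad\mathrm{Var}\,\hat y\le\frac{y^2}{t-2},\qquad\mathbb E\,\hat y^{\,l}\le(2y)^l.$$
As $y\le\varphi$, the binomial theorem gives $\mathbb E(\varphi+\hat y)^{2q-2}\le(3\varphi)^{2q-2}$. The mean value theorem and the Cauchy–Schwarz inequality now yield
$$\mathbb E|\varphi-\hat y|^q-(\varphi-y)^q\le q\,\mathbb E\big[|\hat y-y|(\varphi+\hat y)^{q-1}\big]\le\frac{q\,y\,(3\varphi)^{q-1}}{\sqrt{t-2}}\le\epsilon\,y\varphi^{q-1}.$$
Finally, $y\varphi^{q-1}\le\varphi^q-(\varphi-y)^q=g_X(y)$. Summing over $X\in\mathcal P$ proves the lemma. □

**Theorem 7.** *Fix an integer $q\ge1$ and let $f(y)=y^q$. Given $d$, any threshold $\sigma$ and $\mathcal B$, one can output frequent sets, each with $O(1/\epsilon^2)$ row numbers, so that for every $k$,*
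$$\mathbb E\,\hat\Delta(\mathcal P_k)\ \ge\ (1-1/e-\epsilon)\,\Gamma_k^*\ \ge\ (1-1/e-\epsilon)\,\Delta_k^*.$$
*The prefix $\mathcal P_k$ is output within time polynomial in $n,m,b,k$ and $1/\epsilon$. If $\sigma n$ is constant, then $\mathcal B$ need not be given, and the time is polynomial in $n,m,k$ and $1/\epsilon$.*

*Proof.* Run DISCOVER-PATTERNS with $F=\Gamma$ and $\mathcal C_i=\mathcal C'(\lceil i/\epsilon^2\rceil)$. Lemma 5 and $L=\sigma^{-q}\le n^q$ give the running time. For $i>\epsilon k$, Lemma 5 and (1) give
$$\max_{Y\in\mathcal C_i}\Gamma(Y\mid\mathcal P_{i-1})\ \ge\ \max_{Y\in\mathcal P}\Gamma(Y\mid\mathcal P_{i-1})-\frac{\epsilon M}k\ \ge\ \frac{\Gamma_k^*-\epsilon M-\Gamma(\mathcal P_{i-1})}k.$$
By Lemma 1, with probability at least $1-\epsilon$ we have $\Gamma(\mathcal P_k)\ge(1-1/e-\epsilon)(1-3\epsilon)\Gamma_k^*$. In any case $\Gamma(\mathcal P_k)\ge0$. The renumbering is independent of $\mathcal P_k$, so Lemma 6 gives
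$$\mathbb E\,\hat\Delta(\mathcal P_k)\ge(1-\epsilon)^2(1-1/e-\epsilon)(1-3\epsilon)\Gamma_k^*.$$
When $\sigma n$ is constant, $\mathcal B$ is computed as in Section 2. □

## 7 Conclusions

Given the maximal frequent sets, patterns can be discovered in an order that has essentially the guarantee of the greedy ordering, without listing the closed sets. For a fixed threshold, frequencies suffice to do this in incremental polynomial time. For arbitrary thresholds and integer power losses, short row lists suffice. At the lowest threshold, the maximum of superset frequencies does not suffice unless the Strongish Planted Clique Hypothesis fails.

Several questions remain. The guarantees concern the decrease of loss, and they do not bound the remaining loss by a multiple of its optimum. The degree of the polynomial in Theorem 3 grows with $\epsilon^{-1}\log(1/\sigma)$, and we have not evaluated the algorithms experimentally. It would also be interesting to find an analogue of Theorem 1 for sequences or graphs, where adding one element need not double the number of subpatterns.
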